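\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gd}{G_{\mathrm{det}}}

\begin{document}

\title{How Much Can Misinformation Gain over Information Hiding? Bounds for an Estimating Receiver via Star Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A committed sender can hide information by quantizing a source, or misinform by randomizing its messages. We study how much more the second option can be worth. The source is finite, the receiver maximizes its probability of a correct estimate and breaks ties in the sender's favor, and the sender's gain is measured from full revelation. For a uniform source, we prove that the best randomized policy gains at most $5/3$ times as much as the best deterministic policy, for every alphabet size and every sender payoff. A ternary example attains $3/2$, and the exact constant remains open. For every nonuniform source, the ratio is unbounded. However, if the sender never profits from an estimate that is a priori less likely than the truth, the ratio is at most $2$, which is the best bound valid for all priors. The result for uniform sources rests on a new rounding theorem for the linear relaxation of the spanning star forest problem. This theorem also gives a randomized polynomial-time $3/5$-approximation of the best deterministic gain under any prior. For the edge-weighted spanning star forest problem in undirected graphs, it gives a randomized $0.64$-approximation. The best previous ratio known to us is $1/2$, obtained in 2007.
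\end{abstract}

\section{Introduction and Related Works}

When a sender and a receiver share an objective, the sender has no reason to conceal its observation. When their objectives differ, concealment can pay. In the model of Crawford and Sobel \cite{CS}, it takes the form of quantization. In the Bayesian persuasion model of Kamenica and Gentzkow \cite{KG}, where the sender commits to a policy, it may also require randomization.

Kaz{\i}kl{\i}, Gezici and Y\"uksel \cite{KGY} call these two behaviors \emph{information hiding} and \emph{misinformation}. A quantizer reports which cell of a partition contains the source, whereas a randomized policy can give different reports about the same source value. For a receiver that estimates the source, the work in \cite{KGY} asks when misinformation is strictly better for the sender. In this paper, we ask how much better it can be. The answer bounds what a sender loses if misinformation is forbidden.

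Earlier comparisons of the two policy classes are mostly qualitative or concern other receivers. The work in \cite{KL} shows that, in generic finite games, a committed sender values randomization exactly when it values commitment. For an estimating receiver and a uniform source, \cite{DK24} expresses the randomized value as a linear program and solves it for chains, cycles and stars. The work in \cite{DK22} relates deterministic policies to clique covers when ties are broken against the sender. Quantitative bounds are known in a different model, with a continuous scalar source and payoffs that depend on the posterior mean. There, interval partitions retain a fraction $1/2$ of the optimum, and $2/3$ under a uniform prior \cite{CLTT,BCC}.

Our approach identifies deterministic policies with \emph{star forests} in a weighted directed graph. For a uniform source, randomized policies are then the points of the natural linear relaxation. The work in \cite{BB} characterizes the graphs on which this relaxation is integral, whereas we need to bound its gap on all graphs.

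The undirected maximum spanning star forest problem was studied by Nguyen et al.\ \cite{Ngu} for an application in genomics. They obtain a $1/2$-approximation for edge weights by splitting a maximum spanning tree into two star forests. The work in \cite{Chen} rounds a linear program to obtain $0.71$ for unweighted graphs and $0.64$ for vertex weights, and \cite{ACKK} raises the unweighted ratio to about $0.804$. For edge weights, every ratio above $10/11$ is NP-hard \cite{CG}, and we know of no earlier improvement on $1/2$.

Our rounding uses two known ideas: selecting vertices with probabilities obtained by biasing a fractional solution \cite{GW,Chen}, and coloring a tree to extract stars \cite{Ngu}. The new step is to couple them. The coloring is applied only to vertices that the first selection has served poorly, and the meaning of ``poorly'' is calibrated separately for each vertex.

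\section{Problem Formulation}

We use the model of \cite{KGY}. The source $X$ takes values in $\X=\{0,\dots,M-1\}$, with $\pi_x=P(X=x)>0$. The sender commits to an encoding policy, which is a stochastic kernel from $\X$ to a finite message set of its choice. The receiver observes the message and selects $Y\in\X$ to maximize $P(Y=X)$. The sender's payoff is $\E[u^s(X,Y)]$, where $u^s:\X\times\X\to\mathbb{R}$ is arbitrary. As in \cite{KG,KGY}, the following assumption holds throughout.

\begin{assumption}\label{as:tie}
Among its optimal estimates, the receiver selects one that is best for the sender.
\end{assumption}

\begin{definition}
A policy is \emph{deterministic} if its message is a function of $X$. The \emph{gain} of a policy is its payoff minus the full revelation payoff $\sum_x\pi_xu^s(x,x)$. We write $G$ for the largest gain of any policy and $\Gd$ for the largest gain of a deterministic policy.
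\end{definition}

Thus $0\le\Gd\le G$, and misinformation is needed exactly when $\Gd<G$. Having $x$ estimated as $y$ contributes
\begin{align}
g(x,y)=\pi_x\big(u^s(x,y)-u^s(x,x)\big)
\end{align}
to the gain. Two classes of senders receive separate attention.

\begin{definition}
The sender is \emph{symmetric} if $g(x,y)=g(y,x)$ for all $x,y$. It is \emph{acyclic} if the arcs $(x,y)$ with $g(x,y)>0$ form no directed cycle.
\end{definition}

For instance, a sender that profits only from overestimates is acyclic.

{\bf Contributions.} The persuasion results below concern the estimating receiver under Assumption~\ref{as:tie}.
\begin{itemize}
\item In Theorem~\ref{thm:uniform}, our main result, we prove $G\le\frac53\Gd$ for every uniform source and every sender payoff. The constant improves to $25/16$ for symmetric senders and to $3/2$ for acyclic senders. We give lower bounds in all three cases, but they do not match.
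\item In Theorem~\ref{thm:prior}, we show that no such bound holds for any nonuniform source. We also obtain the sharp constant $2$, over all priors, for senders that never profit from a less likely estimate.
\item In Theorem~\ref{thm:round}, we bound the integrality gap of the star forest relaxation. In Theorem~\ref{thm:alg}, we deduce randomized approximation algorithms for the best deterministic policy and for edge-weighted spanning star forests.
\end{itemize}

\section{Preliminaries}

The unrestricted problem is a linear program. This is standard \cite{KG}, and the form below appears for uniform sources in \cite{DK24}.

\begin{lemma}\label{lem:lp}
$G$ is the maximum of $\sum_{x,y}g(x,y)z_{xy}$ over row-stochastic matrices $z$ that satisfy $\pi_xz_{xy}\le\pi_yz_{yy}$ for all $x,y$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:prelim}.
\end{proof}

Next, we describe the deterministic problem. A \emph{weight matrix} is a nonnegative matrix $w$ on $\X\times\X$ with zero diagonal. It is \emph{acyclic} if its arcs of positive weight form no directed cycle. For a set $S\subseteq\X$ of \emph{centers}, let
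\begin{align}
f_w(S)=\sum_{x\notin S}\max_{y\in S}w(x,y),
\end{align}
with $f_w(\emptyset)=0$. This is the weight of the star forest in which every other vertex is attached to its best center. For symmetric $w$, maximizing $f_w$ is the edge-weighted spanning star forest problem.

\begin{lemma}\label{lem:star}
Let $w(x,y)=\max\{g(x,y),0\}$ if $\pi_y\ge\pi_x$, and $w(x,y)=0$ otherwise. Then $\Gd=\max_Sf_w(S)$. From any $S$, one can construct in polynomial time a deterministic policy with gain at least $f_w(S)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:prelim}.
\end{proof}

\begin{definition}
A \emph{fractional star forest} is a row-stochastic matrix $z$ with $z_{xy}\le z_{yy}$ for all $x,y$. We abbreviate $z_{yy}$ to $z_y$. We write $\Lambda(w)$ for the maximum of $\sum_{x,y}w(x,y)z_{xy}$ over fractional star forests.
\end{definition}

Each star forest gives such a matrix with entries in $\{0,1\}$, so $\max_Sf_w(S)\le\Lambda(w)$. For a uniform source, the feasible matrices of Lemma~\ref{lem:lp} are exactly the fractional star forests.

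\begin{remark}
Testing bins of size one and two does not settle the deterministic problem. Let $\pi_0>\pi_1>\pi_2>\pi_3$, $g(1,0)=3$, $g(2,1)=g(3,1)=2$, and $g=0$ elsewhere. The inequalities of \cite[Lemma~4]{KGY} hold. Nevertheless, the noninformative policy gains $3$, while the bins $\{0\}$ and $\{1,2,3\}$ gain $4$. Those inequalities are therefore not sufficient for optimality, and we do not use them.
\end{remark}

\section{Properties of Equilibrium Behavior}

\subsection{The Gain from Misinformation for a Uniform Source}

For a uniform source, a quantizer always recovers at least $60\%$ of the optimal gain.

\begin{theorem}\label{thm:uniform}
Suppose that the source is uniform.
\begin{enumerate}
\item[(i)] For every sender, $G\le\frac53\Gd$.
\item[(ii)] For every symmetric sender, $G\le\frac{25}{16}\Gd$.
\item[(iii)] For every acyclic sender, $G\le\frac32\Gd$.
\end{enumerate}
As bounds valid for all $M$, these constants cannot be reduced below $3/2$, $4/3$ and $9/2^{8/3}\approx1.417$, respectively.
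\end{theorem}
\begin{proof}
The upper bounds are proved in Appendix~\ref{ap:main}, and the lower bounds in Section~\ref{sec:ex}.
\end{proof}

\begin{remark}
If $u^s\ge0$, the same upper bounds hold for total payoffs, since the full revelation payoff is then nonnegative. Assumption~\ref{as:tie} is used essentially, because a uniform source leaves the receiver indifferent among the members of a bin.
\end{remark}

\subsection{General Priors}

For a nonuniform source, randomization has a further advantage. It can have a source value estimated as a less likely one, which no quantizer can do. The next result shows that this is the only cause of an unbounded ratio.

\begin{theorem}\label{thm:prior}
\begin{enumerate}
\item[(i)] For every nonuniform prior, there is a sender payoff with $G>0$ and $\Gd=0$.
\item[(ii)] Suppose that $u^s(x,y)\le u^s(x,x)$ whenever $\pi_y<\pi_x$. Then $G\le2\Gd$. No smaller constant is valid for all priors, even when $M=3$.
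\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:prior}.
\end{proof}

\subsection{An Algorithmic Procedure for Removing Randomization}

Fix a weight matrix $w$ and a fractional star forest $z$. The \emph{list} of a vertex $x$ consists of the vertices $y_1,\dots,y_d$ with $w(x,y_i)>0$, in nonincreasing order of weight. Ties are broken by one fixed ordering of the unordered pairs $\{x,y\}$. A \emph{prefix} of the list is a set $T=\{y_1,\dots,y_j\}$ with $1\le j\le d$. Put
\begin{align}
\mu(x,T)=\min\Big\{1-z_x,\ \sum_{y\in T}z_y\Big\}.
\end{align}
It suffices to serve each prefix with probability proportional to this quantity.

\begin{lemma}\label{lem:layer}
Let $\rho\ge0$. Suppose that a random set $S$ satisfies
\begin{align}
P(x\notin S,\ S\cap T\ne\emptyset)\ge\rho\,\mu(x,T)\label{eq:goal}
\end{align}
for every $x$ and every prefix $T$ of its list. Then $\E f_w(S)\ge\rho\sum_{x,y}w(x,y)z_{xy}$.
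\end{lemma}
\begin{proof}
See Appendix~\ref{ap:layer}.
\end{proof}

Our procedure uses the functions
\begin{align}
h(t)=0.87-0.58t,\qquad a(t)=h(1-t)=0.29+0.58t
\end{align}
on $[0,1]$. For a vertex $x$ with list $y_1,\dots,y_d$, let $A^x_j=\prod_{i\le j}h(z_{y_i})$. This sequence decreases from $A^x_0=1$. Hence there is a random cutoff $K_x\in\{0,\dots,d\}$, supported on one value or on two consecutive values, such that
\begin{align}
\E\big[A^x_{K_x}\big]=\max\{a(z_x),A^x_d\}.\label{eq:cut}
\end{align}

\begin{algorithm}
\caption{Rounding a fractional star forest.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $q=2$ if $w$ is symmetric, and $q=3$ otherwise.
\STATE Declare each vertex $x$ \emph{forced}, independently, with probability $1-h(z_x)$.
\STATE Draw the cutoffs $K_x$ independently. Declare $x$ a \emph{volunteer} if neither $x$ nor any of the first $K_x$ vertices on its list is forced.
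\STATE Join each volunteer to the first volunteer on its list, if there is one. Properly color this graph with $q$ colors.
\STATE Choose one of the $q$ colors uniformly. Let $S$ consist of the forced vertices and the volunteers of that color.
\end{algorithmic}
\end{algorithm}

A volunteer has missed its best options in Step~2, so it has less to lose by becoming a center. The cutoff ensures that each vertex volunteers often enough to be useful to the vertices that list it. The coloring prevents a volunteer and its best volunteering neighbor from being selected together. The resulting guarantee holds however the lists overlap.

\begin{lemma}\label{lem:prob}
The coloring in Step~4 exists and can be found in polynomial time. Define
\begin{align}
B(A,\alpha,\beta)=1-A-\frac{(\alpha-A)^+}{q}+\frac{A\beta}{q},\label{eq:B}
\end{align}
where $t^+=\max\{t,0\}$. For every $x$ and every prefix $T$ of its list, the output of Algorithm~\ref{alg} satisfies
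\begin{multline}
P(x\notin S,\ S\cap T\ne\emptyset)\\
\ge h(z_x)\,B\Big(\prod_{y\in T}h(z_y),\ a(z_x),\ \max_{y\in T}a(z_y)\Big).\label{eq:prob}
\end{multline}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:prob}.
\end{proof}

\begin{lemma}\label{lem:num}
The right side of \eqref{eq:prob} is at least $\frac35\mu(x,T)$ when $q=3$, and at least $\frac{16}{25}\mu(x,T)$ when $q=2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:num}.
\end{proof}

For acyclic weights, a vertex can wait until its entire list has been decided, and this gives a better constant.

\begin{lemma}\label{lem:dag}
If $w$ is acyclic, there is a random set $S$ that satisfies \eqref{eq:goal} with $\rho=2/3$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:dag}.
\end{proof}

\begin{theorem}\label{thm:round}
Every weight matrix satisfies $\max_Sf_w(S)\ge\frac35\Lambda(w)$. The constant improves to $16/25$ if $w$ is symmetric, and to $2/3$ if $w$ is acyclic.
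\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:layer}--\ref{lem:dag} to a fractional star forest that attains $\Lambda(w)$.
\end{proof}

\subsection{Computing Deterministic Policies and Star Forests}

Lemma~\ref{lem:star} holds for every prior, so the rounding can also be used to design quantizers for nonuniform sources.

\begin{theorem}\label{thm:alg}
For rational input, there are randomized polynomial-time algorithms that return the following.
\begin{enumerate}
\item[(i)] For any prior and sender payoff, a deterministic policy with expected gain at least $\frac35\Gd$.
\item[(ii)] For pairwise distinct prior probabilities, any sender payoff and any fixed $\epsilon>0$, a deterministic policy with expected gain at least $(\frac23-\epsilon)\Gd$.
\item[(iii)] For any undirected graph with nonnegative edge weights, a spanning star forest with expected weight at least $0.64$ times the maximum.
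\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

\begin{remark}
The randomness is used only to find the policy. The policy announced to the receiver is a fixed quantizer. Some loss is unavoidable in (i). Indeed, a uniform source with $u^s=Mw$ realizes any weight matrix $w$. By \cite{CG}, it is therefore NP-hard to approximate $\Gd$ within any ratio above $10/11$.
\end{remark}

\section{Explicit Solutions and Analysis for Small and Layered Settings}\label{sec:ex}

In this section, the source is uniform and $u^s=Mw$ for a weight matrix $w$. By Lemmas~\ref{lem:lp} and \ref{lem:star}, $G=\Lambda(w)$ and $\Gd=\max_Sf_w(S)$. All unspecified weights are zero.

\subsection{Ternary and Quaternary Settings}

Let $M=3$ and $w(x,x+1)=1$, with indices modulo $3$. The policy that sends $x$ or $x+1$ with equal probabilities gains $3/2$. A star forest contains at most one of the three arcs, since a center cannot be attached to another center. Hence $\Gd=1$ and $G\ge\frac32\Gd$.

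For a symmetric example, let $M=4$ and $w(x,x\pm1)=1$, with indices modulo $4$. Sending $x-1$, $x$ or $x+1$ with equal probabilities gains $8/3$. One center serves two vertices, and two or more centers leave at most two vertices to serve. Hence $\Gd=2$ and $G\ge\frac43\Gd$.

\subsection{Layered Setting}

Misinformation can also be worth a substantial amount when there are no cycles. Fix integers $N\ge3$ and $L\ge1$. Level $0$ consists of three vertices, which form its only \emph{triple}. For $\ell=1,\dots,L$ and each triple $\tau$ of level $\ell-1$, create a \emph{group} of $N$ vertices at level $\ell$. Each of these vertices has an arc to each member of $\tau$. The triples of level $\ell$ are all three-element subsets of its groups. Every arc leaving level $\ell$ has weight $1/n_\ell$, where $n_\ell$ is the number of vertices at that level.

Put $z_x=1$ at level $0$. Elsewhere, put $z_x=1/4$ and $z_{xy}=1/4$ on every arc. This gives $G\ge3L/4$.

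Now fix $S$, and let $s_\ell$ be the fraction of level-$\ell$ triples that meet $S$. Choose a level-$(\ell-1)$ triple $\tau$ uniformly, and let $\theta$ be the fraction of its group outside $S$. Level $\ell$ contributes $\E[\theta\,\mathbf 1\{\tau\cap S\ne\emptyset\}]$ to $f_w(S)$. Three independent samples from a group are distinct with probability at least $1-3/N$, so $\E\theta^3\le1-s_\ell+3/N$. Moreover, $\theta\le\lambda(1+\theta^3)$ on $[0,1]$ for $\lambda=2^{2/3}/3$. The contribution of level $\ell$ is therefore at most
\[
\lambda\big(s_{\ell-1}+\E\theta^3\big)\le\lambda\big(1+s_{\ell-1}-s_\ell+3/N\big).
\]
Summing over the levels gives $\Gd\le\lambda(L+1+3L/N)$. As $L,N\to\infty$, the resulting lower bound on $G/\Gd$ tends to $3/(4\lambda)=9/2^{8/3}$.

\section{Conclusion}

We have bounded the advantage of misinformation over information hiding for an estimating receiver that breaks ties in the sender's favor. For a uniform source, the worst-case ratio lies between $3/2$ and $5/3$. The same argument gives a randomized $0.64$-approximation for edge-weighted spanning star forests. We conjecture that the exact ratio for uniform sources is $3/2$, so that the ternary cycle is the worst case. We have proved this upper bound only for acyclic senders, and the general case remains open.

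\appendix

\subsection{Proof of Lemmas~\ref{lem:lp} and \ref{lem:star}}\label{ap:prelim}

Given a policy $\gamma$, we may take the receiver's response to be pure. Let $z_{xy}=P(Y=y\mid X=x)$. Every message $m$ that is decoded as $y$ satisfies $\pi_x\gamma(m|x)\le\pi_y\gamma(m|y)$. Summing over these messages gives $\pi_xz_{xy}\le\pi_yz_{yy}$, and the gain is $\sum g(x,y)z_{xy}$. Conversely, given a feasible $z$, send the message $y$ with probability $z_{xy}$. The estimate $y$ is optimal after this message. By Assumption~\ref{as:tie}, the gain is at least $\sum g(x,y)z_{xy}$. This proves Lemma~\ref{lem:lp}.

Under a deterministic policy, the estimate for each bin is a most likely member of that bin. Let $S$ be the set of these estimates. Members of $S$ contribute zero gain, and any other $x$ contributes at most $\max_{y\in S}w(x,y)$. Hence the gain is at most $f_w(S)$.

Conversely, given $S$, place each $x\notin S$ in the bin of a center $y\in S$ that maximizes $w(x,y)$, provided that this maximum is positive. Give each remaining $x\notin S$ its own bin. Each center is a most likely member of its bin. By Assumption~\ref{as:tie}, the gain is at least $f_w(S)$.

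\subsection{Proof of Theorem~\ref{thm:prior}}\label{ap:prior}

For (i), choose $x,y$ with $\pi_x>\pi_y$. Let $u^s(x,y)=1$, with all other payoffs zero. Lemma~\ref{lem:star} gives $\Gd=0$. In Lemma~\ref{lem:lp}, take $z_{xy}=\pi_y/\pi_x$ and put all remaining mass on the diagonal. This gives $G\ge\pi_y$.

For (ii), let $z$ be optimal in Lemma~\ref{lem:lp}, and let $w$ be as in Lemma~\ref{lem:star}. The hypothesis gives $w\ge g$. We use competing exponential clocks, as in \cite{ANS}. Give each vertex $y$ an independent unit-intensity Poisson process on $[0,\infty)\times[0,1]$. Say that $x$ \emph{hears} a point $(t,r)$ of $y$ if $r\le z_{xy}$, where $y=x$ is allowed. Let $t_x$ be the time of the first point that $x$ hears, and let $p(x)$ be the owner of this point. Then $P(p(x)=y)=z_{xy}$. Keep the arcs $(x,p(x))$ of positive weight. Their expected total weight is at least $G$.

These arcs almost surely contain no directed cycle. Indeed, $\pi$ is nondecreasing along them, so it would be constant on a cycle. For an arc $(x,y)$ of the cycle, we would then have $z_{xy}\le z_{yy}$, so $y$ also hears the point that $x$ hears first. Since $p(y)\ne y$, it follows that $t_y<t_x$. This cannot hold around a cycle.

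The retained arcs therefore form a rooted forest. Take as centers either the vertices of even depth or those of odd depth. Each arc is available under one of these two choices, so one choice yields at least half of the total weight. Hence $G\le2\Gd$.

For sharpness, let $\pi$ be proportional to $(1,\epsilon,\epsilon^2)$ with $0<\epsilon<1$. Let $g(1,0)=g(2,1)=1$ and $g=0$ elsewhere. Then $\Gd=1$. The matrix with $z_{00}=1$, $z_{10}=z_{21}=1-\epsilon$ and $z_{11}=z_{22}=\epsilon$ is feasible in Lemma~\ref{lem:lp}. Thus $G\ge2(1-\epsilon)$.

\subsection{Proof of Lemma~\ref{lem:layer}}\label{ap:layer}

Fix $x$ with list $y_1,\dots,y_d$ and prefixes $T_1,\dots,T_d$. Put $\delta_j=w(x,y_j)-w(x,y_{j+1})$ for $j<d$, and $\delta_d=w(x,y_d)$. These numbers are nonnegative. The contribution of $x$ to $f_w(S)$ is
\[
\sum_j\delta_j\,\mathbf 1\{x\notin S,\ S\cap T_j\ne\emptyset\}.
\]
Its contribution to the fractional objective is
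\[
\sum_j\delta_j\sum_{y\in T_j}z_{xy}\le\sum_j\delta_j\,\mu(x,T_j).
\]
Taking expectations and summing over $x$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:prob}}\label{ap:prob}

Each volunteer selects at most one edge in Step~4. Thus every subgraph has at most as many edges as vertices, and hence has a vertex of degree at most two. Deleting such vertices successively and coloring in reverse order gives a proper $3$-coloring.

Now let $w$ be symmetric. On a cycle of length at least three, each vertex must have selected one edge of the cycle, and it prefers that edge to its other edge on the cycle. The edges would then increase strictly around the cycle in the common order given by weight and tie breaking. This is impossible. The underlying simple graph is therefore a forest, and two colors suffice.

To prove \eqref{eq:prob}, let $T=\{y_1,\dots,y_j\}$ and $A=A^x_j$. We condition throughout on $x$ not being forced, which has probability $h(z_x)$. We then consider two disjoint events.

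\emph{The prefix contains a forced vertex.} This has probability $1-A$. In this event, $S$ meets $T$, and $x\in S$ only if $x$ is a volunteer whose color is selected. The probability that $T$ contains a forced vertex and $x$ is a volunteer equals
\[
\E\big[(A^x_{K_x}-A)^+\big]=\big(\E[A^x_{K_x}]-A\big)^+=(a(z_x)-A)^+.
\]
The first equality holds because either $K_x\le j$ surely or $K_x\ge j$ surely. The second follows from \eqref{eq:cut} and $A^x_d\le A$. This event therefore contributes
\begin{align}
1-A-(a(z_x)-A)^+/q.\label{eq:c1}
\end{align}

\emph{The prefix contains no forced vertex.} This has probability $A$. Given this event, a fixed $y\in T$ is a volunteer exactly when none of the first $K_y$ vertices on its list is forced. We have conditioned only on the vertices of $T\cup\{x\}$ not being forced. This can only remove factors from the product $A^y_{K_y}$. Hence $y$ is a volunteer with conditional probability at least $\E[A^y_{K_y}]\ge a(z_y)$. Consequently, $T$ contains a volunteer with conditional probability at least $\max_{y\in T}a(z_y)$.

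When it does, the first volunteer $y'$ on the list of $x$ lies in $T$, because $T$ is a prefix. The color of $y'$ is selected with probability $1/q$. In that case $x\notin S$, since $x$ either is not a volunteer or is adjacent to $y'$ in the colored graph. This event therefore contributes at least
\begin{align}
A\max_{y\in T}a(z_y)/q.\label{eq:c2}
\end{align}
Adding \eqref{eq:c1} and \eqref{eq:c2}, and multiplying by $h(z_x)$, gives \eqref{eq:prob}.

\subsection{Proof of Lemma~\ref{lem:num}}\label{ap:num}

We first reduce the claim to one variable. On $[0,1]^3$, the function $B$ is nonnegative, nonincreasing in $\alpha$ and nondecreasing in $\beta$. It is also nonincreasing in $A$, since its slope in $A$ is at most $-1+2/q\le0$.

Write $k=|T|$ and $\mu=\mu(x,T)$. From $z_x\le1-\mu$, we obtain
\[
h(z_x)\ge0.29(1+2\mu),\qquad a(z_x)\le h(\mu).
\]
From $\sum_{y\in T}z_y\ge\mu$ and the arithmetic-geometric mean inequality, we obtain
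\[
\prod_{y\in T}h(z_y)\le h(\mu/k)^k,\qquad\max_{y\in T}a(z_y)\ge a(\mu/k).
\]
For $k\ge5$, we further use $a(\mu/k)\ge0.29$ and
\[
h(\mu/k)^k=0.87^k\Big(1-\frac{2\mu}{3k}\Big)^k\le0.87^5e^{-2\mu/3}.
\]
Define
\begin{align*}
B_k(\mu)&=B\big(h(\mu/k)^k,\,h(\mu),\,a(\mu/k)\big),\quad1\le k\le4,\\
B_5(\mu)&=B\big(0.87^5e^{-2\mu/3},\,h(\mu),\,0.29\big).
\end{align*}
The right side of \eqref{eq:prob} is then at least
\begin{align}
0.29(1+2\mu)\min_{1\le k\le5}B_k(\mu).\label{eq:red}
\end{align}

Next, we show that each $B_k$ is concave on $[0,1]$. By \eqref{eq:B},
\[
B=\min\Big\{1-A\,\frac{q-\beta}{q},\ \ 1-\frac{\alpha}{q}-A\,\frac{q-1-\beta}{q}\Big\}.
\]
In each $B_k$, the argument $A$ is a nonnegative, nonincreasing, convex function of $\mu$. The factors $q-\beta$ and $q-1-\beta$ are nonnegative, nonincreasing and affine, so their products with $A$ are convex. Since $\alpha$ is affine, $B_k$ is a minimum of two concave functions.

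It therefore suffices to evaluate the $B_k$ at a few points and interpolate. Table~\ref{tab} lists their values, rounded down.

\begin{table}[h]
\centering
\caption{Lower bounds on $B_k(\mu)$.}\label{tab}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{c|cccc|cccc}
&\multicolumn{4}{c|}{$q=3$}&\multicolumn{4}{c}{$q=2$}\\
$\mu$&$0$&$1/2$&$3/4$&$1$&$0$&$1/2$&$3/4$&$1$\\\hline
$B_1$&.214&.532&.670&.794&.256&.588&.722&.836\\
$B_2$&.278&.532&.643&.728&.296&.561&.677&.761\\
$B_3$&.334&.557&.656&.740&.331&.568&.674&.765\\
$B_4$&.383&.585&.675&.759&.361&.581&.681&.776\\
$B_5$&.425&.603&.682&.757&.388&.583&.675&.764\\\hline
all&.21&.53&.64&.72&.25&.56&.67&.76
\end{tabular}
\end{table}

Interpolating the last row gives $\min_kB_k(\mu)\ge b_0+b_1\mu$ on $[0,\frac12]$, $[\frac12,\frac34]$ and $[\frac34,1]$. The pairs $(b_0,b_1)$ on these intervals are, respectively,
\begin{align*}
q=3:&\quad(0.21,0.64),\ (0.31,0.44),\ (0.40,0.32),\\
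q=2:&\quad(0.25,0.62),\ (0.34,0.44),\ (0.40,0.36).
\end{align*}
Since $b_0+2b_1\mu^2\ge\sqrt{8b_0b_1}\,\mu$, we have
\begin{align}
(1+2\mu)(b_0+b_1\mu)\ge\big(2b_0+b_1+\sqrt{8b_0b_1}\big)\mu.\label{eq:amgm}
\end{align}
For $q=3$, the three coefficients on the right exceed $2.09$, $2.10$ and $2.13$. For $q=2$, they exceed $2.23$, $2.21$ and $2.23$. Finally, $0.29\cdot2.09>0.6$ and $0.29\cdot2.21>0.64$, so \eqref{eq:red} gives the claim.

\subsection{Proof of Lemma~\ref{lem:dag}}\label{ap:dag}

Put $\bar h(t)=0.9-0.6t$ and $p_x=\frac23(1-z_x)$. Process the vertices in an order in which each vertex follows every member of its list.

When $x$ is processed, let $J_x$ be the position of the first member of $S$ on its list, with $J_x=\infty$ if there is none. Let $F_j=P(J_x\le j)$ for $0\le j\le d$. Independently of everything else, draw a cutoff $K\in\{0,\dots,d\}$, supported on one value or on two consecutive values, such that
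\begin{align}
\bar h(z_x)\,\E[F_K]=\min\{p_x,\ \bar h(z_x)F_d\}.\label{eq:cal}
\end{align}
Independently, declare $x$ forced with probability $1-\bar h(z_x)$. Leave $x$ outside $S$ exactly when it is not forced and $J_x\le K$. Then
\begin{align}
P(x\notin S)\le p_x.\label{eq:marg}
\end{align}

Let $T$ be the prefix of length $k$, and write $\mu=\mu(x,T)$. Since either $K\le k$ surely or $K\ge k$ surely,
\begin{align}
P(x\notin S,\ S\cap T\ne\emptyset)\ge\min\{p_x,\ \bar h(z_x)F_k\}.\label{eq:serve}
\end{align}
We have $p_x\ge\frac23\mu$, so it remains to bound $\bar h(z_x)F_k$.

Let $v$ be the member of $T$ that is processed first. If $S$ misses $T$, then $v\notin S$ and no other member of $T$ is forced. The forcing decisions for those members are independent of the status of $v$. By \eqref{eq:marg} and the arithmetic-geometric mean inequality,
\begin{align}
1-F_k&\le\frac{10}{9}(0.6-0.6z_v)\prod_{y\in T\setminus\{v\}}\bar h(z_y)\nonumber\\
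&\le\frac{10}{9}\Big(0.9-\frac{0.3+0.6\mu}{k}\Big)^k.\label{eq:miss}
\end{align}
For $k\ge5$, the last expression is at most $0.9^4e^{-(1+2\mu)/3}$. All these bounds are convex in $\mu$ on $[0,1]$. Their values, rounded up, are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$k$&$1$&$2$&$3$&$4$&$\ge5$\\\hline
$\mu=0$&.667&.625&.569&.515&.471\\
$\mu=1/2$&.334&.400&.382&.352&.337\\
$\mu=1$&0&.225&.240&.231&.242
\end{tabular}
\end{center}
The three rows are bounded by $0.67$, $0.40$ and $0.25$. Hence $F_k\ge0.33+0.54\mu$ if $\mu\le\frac12$, and $F_k\ge0.45+0.30\mu$ if $\mu\ge\frac12$. In both cases, the coefficient in \eqref{eq:amgm} exceeds $2.23$. Since $\bar h(z_x)\ge0.3(1+2\mu)$, we conclude that $\bar h(z_x)F_k\ge0.669\mu\ge\frac23\mu$.

\subsection{Proof of Theorems~\ref{thm:uniform} and \ref{thm:alg}}\label{ap:main}

For a uniform source, the matrix in Lemma~\ref{lem:star} is $w=\max\{g,0\}$. It is symmetric or acyclic whenever the sender is. Lemmas~\ref{lem:lp} and \ref{lem:star} give $G\le\Lambda(w)$ and $\Gd=\max_Sf_w(S)$. The upper bounds in Theorem~\ref{thm:uniform} now follow from Theorem~\ref{thm:round}.

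For parts (i) and (iii) of Theorem~\ref{thm:alg}, take $w$ from Lemma~\ref{lem:star} or from the given graph, respectively. Solve the linear program that defines $\Lambda(w)$, and run Algorithm~\ref{alg}. The guarantees follow from Lemmas~\ref{lem:star}--\ref{lem:num} and the inequality $\Lambda(w)\ge\max_Sf_w(S)$.

For part (ii), the matrix $w$ is acyclic, because $\pi$ increases strictly along its positive arcs. We apply the procedure of Appendix~\ref{ap:dag} to an optimal fractional star forest, with estimated probabilities. Let $\delta=\epsilon/(6M)$. When $x$ is reached, simulate the procedure already specified for the earlier vertices, and use the empirical distribution function of $J_x$ in \eqref{eq:cal}. By Hoeffding's inequality, polynomially many samples make all estimates $\delta$-accurate with probability at least $1-\epsilon/2$. The final set $S$ is drawn with fresh randomness.

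When the estimates are accurate, \eqref{eq:marg} holds up to an error $\delta$, and hence so does \eqref{eq:miss}. Inequality \eqref{eq:serve} holds up to an error $2\delta$. These errors do not accumulate, since each vertex is calibrated against the procedure actually used for the earlier vertices. Thus \eqref{eq:goal} holds with $\rho=2/3$, up to an additive error $3\delta$.

In the proof of Lemma~\ref{lem:layer}, this costs at most $3\delta M\max_{x,y}w(x,y)$. Choosing a single center shows that $\max_{x,y}w(x,y)\le\Gd$, so the cost is at most $\epsilon\Gd/2$. The expected gain is therefore at least $(1-\frac\epsilon2)(\frac23-\frac\epsilon2)\Gd\ge(\frac23-\epsilon)\Gd$.

\end{document}
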